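# RIGIDITY OF REGULARIZED DUALITY FOR BOUNDED INF-SUP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Fix an interval $I=[a,b]$, $a<b$, and consider a function $L:X\times Y\to I$ on the product of two nonvoid sets. Its primal and dual values

$$\alpha:=\inf_{x\in X}\sup_{y\in Y}L(x,y),\qquad \beta:=\sup_{y\in Y}\inf_{x\in X}L(x,y)$$

differ in general. Gwinner and Oettli [4, Theorem 3] showed that convexification always removes the gap. With

$$C:=\{v\in I^X\mid(\exists y\in Y)\ v\le L(\cdot,y)\},\qquad D:=\{u\in I^Y\mid(\exists x\in X)\ u\ge L(x,\cdot)\},$$

and with the closure taken in the product topology, their result reads, for bounded $L$,

$$\inf_{u\in\operatorname{conv}D}\ \sup_Y u=\sup_{v\in\operatorname{cl}\operatorname{conv}C}\ \inf_X v .$$

If $X$ and $Y$ are finite, then $L$ is a *matrix*, whose rows belong to the minimizer, and both sides equal von Neumann's value $\operatorname{val}L$.

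The numbers $\alpha$ and $\beta$ involve only the order of $I$, whereas the convex hull uses addition. We ask whether this is forced: *which other hulls close every duality gap exactly?*

A *mean* is a continuous function $M:I^k\to I$ that is nondecreasing in each variable and satisfies $M(t,\dots,t)=t$. It is *strict* if $k=2$ and $M(s,t)$ lies strictly between $s$ and $t$ for $s\ne t$. Let $\mathcal M$ and $\mathcal N$ be arbitrary sets of means. We write $\operatorname{conv}_{\mathcal M}D$ for the smallest set containing $D$ that is stable under pointwise application of the members of $\mathcal M$, and put

$$\alpha^*:=\inf_{u\in\operatorname{conv}_{\mathcal M}D}\ \sup_Y u,\qquad \beta^*:=\sup_{v\in\operatorname{cl}\operatorname{conv}_{\mathcal N}C}\ \inf_X v .$$

The pair $(\mathcal M,\mathcal N)$ is *exact* if $\alpha^*=\beta^*$ for every matrix $A$. This number is then its *value* $V(A)$. The trivial exact pairs $(\emptyset,\{\max\})$ and $(\{\min\},\emptyset)$ have the values $\alpha$ and $\beta$. We call $V$ *nondegenerate* if

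$$\mu(s,t):=V\begin{pmatrix}s&t\\ t&s\end{pmatrix}$$

lies strictly between $s$ and $t$ for $s\neq t$. Our results are the following.

1. The value of an exact pair obeys three laws, (H1)–(H3) below, which mention neither sums nor probabilities. Every nondegenerate $V$ obeying these laws has the form
$$V(A)=\varphi^{-1}(\operatorname{val}\varphi(A))$$
with a unique increasing homeomorphism $\varphi:I\to[0,1]$, applied entrywise. Thus, up to a change of scale, the only nondegenerate value is the one produced by the convex hull.

2. Without nondegeneracy we list all possible values. They are pieced together from $\alpha$, $\beta$, and rescaled copies of $\operatorname{val}$. It follows that an exact pair gives $\alpha^*=\beta^*$ for every $L:X\times Y\to I$.

3. If $\mathcal M$ contains a strict mean, then $(\mathcal M,\mathcal M)$ is exact if, and only if, $\mathcal M$ consists of weighted quasi-arithmetic means with a common generator. For $\mathcal M\ne\mathcal N$ there are exact pairs of strict means that are not quasi-arithmetic.

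The minimax theorems of Irle [6] and Simons [10] might suggest much more freedom, since they replace convexity by quite general averaging conditions, unrelated in the two variables. There the conditions are hypotheses on one given $L$. When probabilities are given in advance, minimax equality for all matrices of lotteries characterizes the large class of continuous evaluators with weak betweenness [13, Theorem 7.1]. The axiomatizations of the value and of optimal play known to us [2], [5], [11], [12] presuppose convex combinations or lotteries, which we have to construct.

Quasi-arithmetic means were characterized through functional equations by Kolmogorov [7], Nagumo [9], and Aczél [1]. Fodor and Marichal [3] treated the nonstrict case, and the list in item 2 has the same shape as theirs. Here no functional equation is assumed, and these theorems are not used. Our main tool is the observation of McEliece and Posner [8] that the value of a zero-one matrix governs the covering numbers of its powers.

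**Rigidity (1).** For a matrix $A$ let $X_A$ and $Y_A$ be the index sets of its rows and columns. We write $A\preceq B$ if there are maps $\sigma:X_B\to X_A$ and $\tau:Y_A\to Y_B$ such that

$$(\forall x\in X_B,\ y\in Y_A)\qquad A(\sigma x,y)\le B(x,\tau y).$$

This is a comparison of Galois–Tukey type. Let $V$ be a real function on the matrices with entries in $I$. Our first two hypotheses are

(H1): $V$ takes the value $t$ on the $1\times1$ matrix $(t)$, and $A\preceq B$ implies $V(A)\le V(B)$.

(H2): $V$ is continuous on the matrices of each fixed size.

By (H1), $V$ is nondecreasing in the entries, ignores permutations and repetitions of rows and columns, and satisfies $\beta\le V\le\alpha$. Deleting a row cannot lower it, and deleting a column cannot raise it. The third hypothesis allows a payoff to be replaced by a game of the same worth.

(H3): If $A$ has the constant value $V(B)$ on a set $S\subset X_A\times Y_A$, then $V(A')=V(A)$, where $A'$ is defined on $(X_A\times X_B)\times(Y_A\times Y_B)$ by

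$$A'((x,\xi),(y,\eta)):=\begin{cases}B(\xi,\eta)&\text{if }(x,y)\in S,\\ A(x,y)&\text{otherwise.}\end{cases}$$

Using (H3) repeatedly, we may substitute different matrices for different entries, each with its own pair of indices.

We claim that *the value of an exact pair satisfies* (H1)–(H3). Let $[\mathcal M]$ consist of all compositions of members of $\mathcal M$ and coordinate projections. Then

$$(1.1)\qquad V(A)=\inf_{M\in[\mathcal M]}\max_y M(A(\cdot,y))=\sup_{N\in[\mathcal N]}\min_x N(A(x,\cdot)),$$

where the variables of $M$ and $N$ are indexed by $X_A$ and $Y_A$. Renaming variables by means of $\sigma$ gives (H1). The first expression in (1.1) is upper semicontinuous in $A$ and the second is lower semicontinuous, which gives (H2).

For (H3), choose $M_0\in[\mathcal M]$ such that $t:=\max_\eta M_0(B(\cdot,\eta))$ is close to $V(B)$. Let $A_t$ be $A$ with the entries on $S$ changed to $t$. For fixed $x$, applying $M_0$ to the rows $(x,\xi)$ of $A'$ yields at most $A_t(x,y)$ in the column $(y,\eta)$. Composing with an arbitrary $M\in[\mathcal M]$, we get $V(A')\le V(A_t)$. Hence $V(A')\le V(A)$ by (H2). The reverse inequality follows in the same way from $[\mathcal N]$, and the claim is proved. In particular, $\operatorname{val}$ satisfies (H1)–(H3).

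From now on let $V$ be any function satisfying (H1)–(H3). So does $A\mapsto-V(-A^{T})$ on $-I$, and arguments *by symmetry* refer to this fact.

A *pattern* is a matrix $P$ of zeros and ones. Replacing $0$ by $s$ and $1$ by $t$ gives the matrix $P[s,t]$. Circulant patterns show that every rational number in $[0,1]$ is of the form $\operatorname{val}P$. Let $E_k$ be the $k\times k$ identity matrix and $\bar E_k$ its complementary pattern. The patterns $P\wedge Q$ and $P\vee Q$, indexed by pairs of rows and pairs of columns, have as entries the minimum and the maximum of $P(x,y)$ and $Q(\xi,\eta)$. The corresponding powers are $P^{\wedge n}$ and $P^{\vee n}$. For $t\in I$ put

$$f_P(t):=V(P[a,t]),\qquad g_P(t):=V(P[t,b]),\qquad G(P):=f_P(b)=g_P(a).$$

The maps $f_P,g_P:I\to I$ are continuous and nondecreasing, with $f_P(t)\le t\le g_P(t)$. By (H3),

$$(1.2)\qquad f_{P\wedge Q}=f_P\circ f_Q=f_Q\circ f_P,\qquad g_{P\vee Q}=g_P\circ g_Q=g_Q\circ g_P .$$

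In particular $\operatorname{val}(P\wedge Q)=\operatorname{val}P\cdot\operatorname{val}Q$. Symmetry replaces $P$ by the complement of $P^T$ and $\operatorname{val}P$ by $1-\operatorname{val}P$, and interchanges the two halves of (1.2). For commuting nondecreasing maps $p,q$ and their iterates, induction shows

$$(1.3)\qquad p(t)\le q(t)\ \Longrightarrow\ p^n(t)\le q^n(t).$$

Directly from the definition of $\preceq$,

$$(1.4)\qquad E_k\preceq P\quad\text{if some } k \text{ columns of } P \text{ together contain a 1 in every row,}$$

where repetitions are allowed.

We abbreviate $f:=f_{E_2}=\mu(a,\cdot)$ and $g:=g_{E_2}=\mu(\cdot,b)$, so that $f^n=f_{E_{2^n}}$. Finally let

$$a':=\lim_n f^n(b),\qquad b':=\lim_n g^n(a).$$

Then $a'$ is the largest fixed point of $f$, $b'$ is the smallest fixed point of $g$, and $a'\le\mu(a,b)\le b'$.

THEOREM 1. *Let* (H1)–(H3) *hold, and suppose $a'<b'$. Then there is exactly one nondecreasing $\varphi:I\to[0,1]$ with $\varphi(a)=0$, $\varphi(b)=1$, and*

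$$(1.5)\qquad \varphi(V(A))=\operatorname{val}\varphi(A)\quad\text{for all matrices } A.$$

*It is continuous, equals $0$ on $[a,a']$ and $1$ on $[b',b]$, and is strictly increasing on $[a',b']$.*

Proof. (i) Call a pattern *$r$-linked* if any $r$ of its rows, not necessarily distinct, have a 1 in a common column. We show that for every 1-linked $P$ and every $r$ there is an $r$-linked $P'$ with $f_{P'}=f_P$.

By induction, assume that $P$ is $r$-linked. Let $P'$ have the rows $(x,\xi)\in X_P\times X_P$. Its columns are the elements $y\in Y_P$ and the maps $h:X_P\to Y_P$, and

$$P'((x,\xi),y):=P(x,y),\qquad P'((x,\xi),h):=P(\xi,h(x)).$$

Take $r+1$ rows $(x_i,\xi_i)$. If two of the $x_i$ coincide, some column $y$ has a 1 in all these rows. Otherwise some column $h$ does. So $P'$ is $(r+1)$-linked.

Now fix $t$, and put $B:=P[a,t]$ and $s:=V(B)$. In the matrix $(s\ \ s)$ substitute $B$ for the first entry. Up to repetitions we obtain $B$ bordered by a constant column $s$. Next substitute a separate copy of $B$ for each entry of that column. Up to repetitions we obtain $P'[a,t]$. Hence $f_{P'}(t)=s=f_P(t)$.

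(ii) We show that $f^n(b)$ decreases strictly and $g^n(a)$ increases strictly.

Let $k\ge2$, and choose a $(k-1)$-linked $P$ with $f_P=f$. Let $h_1,\dots,h_n$ be all the maps $X_P\to\{1,\dots,k\}$, and put $\sigma x:=(h_i(x))_i$. Any $k$ distinct rows are mapped onto $\{1,\dots,k\}$ by some $h_i$. So for each $\eta\in\{1,\dots,k\}^n$, at most $k-1$ rows $x$ satisfy $h_i(x)\ne\eta_i$ for all $i$. Let $\tau\eta$ be a column with a 1 in these rows. This proves $\bar E_k^{\wedge n}\preceq P$, whence $f_{\bar E_k}^n\le f$. By symmetry,

$$(1.6)\qquad(\forall k\ge2)(\exists n)\qquad g_{E_k}^n\ge g .$$

Suppose now that the sequence $f^n(b)$ is not strictly decreasing. Then it is eventually constant, so there is $k\geq 2$ with $G(E_l)=a'$ for all $l\ge k$. Given $r$, choose by (i) an $r$-linked $P$ with $G(P)=a'$. Regard $X_P$ as a subset of $\{1,\dots,l\}$ for some $l\ge k$. Put $\sigma x:=(x,\dots,x)$, and let $\tau(\eta_1,\dots,\eta_r)$ be a column with a 1 in all rows that occur among the $\eta_i$. This proves $E_l^{\vee r}\preceq P$. Since $g_{E_k}(a)=g_{E_l}(a)$, (1.3) yields

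$$g_{E_k}^r(a)=g_{E_l}^r(a)=G(E_l^{\vee r})\le a'.$$

As $r$ is arbitrary, (1.6) gives $b'\le a'$, contrary to assumption. The assertion on $g$ follows by symmetry.

(iii) We show that for all patterns

$$(1.7)\qquad \operatorname{val}P<\operatorname{val}Q\ \Longrightarrow\ G(P)<G(Q).$$

First let $w:=\operatorname{val}P>1/2$. Draw $2^{n-1}$ columns of $P^{\wedge n}$ independently, each from the $n$-fold product of an optimal mixed strategy for $P$. The probability that some row has no 1 in these columns is at most

$$|X_P|^n\exp(-2^{n-1}w^n),$$

which is less than 1 for large $n$. For such $n$, (1.4) gives $f^{n-1}(b)\le f_P^n(b)$. If $f_P(b)\le f(b)$, then (1.3) would give $f^{n-1}(b)\le f^n(b)$, which contradicts (ii). Therefore $G(P)>\mu(a,b)$. By symmetry, $\operatorname{val}P<1/2$ implies $G(P)<\mu(a,b)$.

Now let $\operatorname{val}P<\operatorname{val}Q$. Either $\operatorname{val}Q>1/2$ or $\operatorname{val}P<1/2$, and by symmetry we may assume the former. Choose a pattern $R$ with $\operatorname{val}R\cdot\operatorname{val}P<1/2<\operatorname{val}R\cdot\operatorname{val}Q$. Then

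$$f_R(G(P))=G(R\wedge P)<\mu(a,b)<G(R\wedge Q)=f_R(G(Q)),$$

and (1.7) follows because $f_R$ is nondecreasing.

(iv) Define

$$\varphi(t):=\sup\{\operatorname{val}P\mid G(P)\le t\}.$$

By (1.7), $\varphi(G(P))=\operatorname{val}P$. Thus $\varphi(a)=0$ and $\varphi(b)=1$. Being nondecreasing with dense range in $[0,1]$, $\varphi$ is continuous.

Given $A$ and $\varepsilon>0$, choose patterns $P_{xy}$ with $G(P_{xy})\le A(x,y)$ and $\operatorname{val}P_{xy}\ge\varphi(A(x,y))-\varepsilon$. Substituting $P_{xy}$ for the entry $(x,y)$, for all $(x,y)$, produces a pattern $Q$. Applying (H3) to $V$ and to $\operatorname{val}$, we find

$$G(Q)=V\big((G(P_{xy}))_{x,y}\big)\le V(A),\qquad \operatorname{val}Q=\operatorname{val}\big((\operatorname{val}P_{xy})_{x,y}\big)\ge\operatorname{val}\varphi(A)-\varepsilon .$$

Hence $\varphi(V(A))\ge\operatorname{val}\varphi(A)$. For the reverse inequality use patterns with $G(P_{xy})\ge A(x,y)$ and $\operatorname{val}P_{xy}\le\varphi(A(x,y))+\varepsilon$. They exist: take $\operatorname{val}P_{xy}$ slightly above $\varphi(A(x,y))$, or $P_{xy}=(1)$ if that number is 1. This proves (1.5).

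Any other normalized nondecreasing solution $\psi$ of (1.5) also satisfies $\psi(G(P))=\operatorname{val}P$. So no rational number lies strictly between $\psi(t)$ and $\varphi(t)$, and $\psi=\varphi$.

(v) Let $[s,t]=\varphi^{-1}(r)$ with $0<r<1$. For $u>t$, (1.5) gives $\varphi(\mu(s,u))>r$, hence $\mu(s,u)>t$. Letting $u\downarrow t$ we obtain $\mu(s,t)=t$. By symmetry $\mu(s,t)=s$, so $s=t$. Finally, $\varphi(f^n(b))=2^{-n}$ shows that $\varphi^{-1}(0)=[a,a']$. Likewise $\varphi^{-1}(1)=[b',b]$. ■

For an increasing homeomorphism $\varphi:I\to[0,1]$ and a probability vector $p$, the *weighted quasi-arithmetic mean* with generator $\varphi$ is

$$M_p^\varphi(z):=\varphi^{-1}\Big(\sum_i p_i\varphi(z_i)\Big).$$

COROLLARY 1. *The following statements on $V$ are equivalent.*

(a) *$V$ is nondegenerate and is the value of an exact pair.*

(b) *$V$ is nondegenerate and satisfies* (H1)–(H3).

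(c) *$V(A)=\varphi^{-1}(\operatorname{val}\varphi(A))$ for all $A$, with a unique increasing homeomorphism $\varphi:I\to[0,1]$.*

*They hold for the value of every exact pair in which both sets contain a strict mean.*

Proof. We have seen that (a) implies (b). Under (b) we have $a'=a$ and $b'=b$, so Theorem 1 gives (c). Under (c), let $\mathcal M=\mathcal N$ consist of all $M_p^\varphi$; von Neumann's theorem gives (a). Finally, if $M\in\mathcal M$ is strict and $s<t$, then $\mu(s,t)\le\max\{M(s,t),M(t,s)\}<t$. In the same way a strict mean in $\mathcal N$ gives $\mu(s,t)>s$. ■

Example. Hypothesis (H3) cannot be omitted. Let $I=[0,1]$ and $\psi(s):=s+\max\{s,0\}$, and let $V(A)$ be the unique $t$ with $\operatorname{val}\psi(A-t)=0$. Then (H1) and (H2) hold, and $\mu(s,t)=(s+2t)/3$ for $s\le t$. For $c:=\mu(0,1)=2/3$ we find $\mu(\mu(0,c),\mu(c,1))=20/27$, whereas (c) would give $c$.

**Rigidity (2).** We now admit degenerate values. This requires $\operatorname{val}B$ for matrices with entries in $[0,+\infty]$ or in $[-\infty,0]$. In the first case we delete all rows containing $+\infty$, and put $\operatorname{val}B:=+\infty$ if none remains. In the second case we delete all columns containing $-\infty$, and put $\operatorname{val}B:=-\infty$ if none remains. With $0\cdot(\pm\infty):=0$, and $p,q$ ranging over probability vectors, we still have

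$$(2.1)\qquad \operatorname{val}B=\inf_p\max_y\sum_xp_xB(x,y)=\sup_q\min_x\sum_yq_yB(x,y).$$

Indeed, the player favoured by the infinite entries can put a small positive weight on each strategy.

A *system of scales* $\Sigma$ consists of the following data.

- Points $a'\le b'$ of $I$, and closed sets $F^-\subset[a,a']$ and $F^+\subset[b',b]$ with $a,a'\in F^-$ and $b',b\in F^+$. The components of $[a,a']\setminus F^-$ are the *lower gaps*, and those of $[b',b]\setminus F^+$ are the *upper gaps*. If $a'<b'$, then $(a',b')$ is the *middle gap*.
- For each gap $J=(c,d)$, a continuous function $\varphi_J:I\to[-\infty,+\infty]$ that is constant on $[a,c]$ and on $[d,b]$ and strictly increasing on $[c,d]$. Its range is $[0,+\infty]$, $[0,1]$, or $[-\infty,0]$, according as $J$ is lower, middle, or upper. The inverse $\varphi_J^{-1}$ is taken with values in $[c,d]$.

For a matrix $A$ with primal value $\alpha$ and dual value $\beta$ we put $V_J(A):=\varphi_J^{-1}(\operatorname{val}\varphi_J(A))$ and

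$$(2.2)\qquad V_\Sigma(A):=\begin{cases}\alpha&\text{if }\alpha\in F^-,\\ V_J(A)&\text{if }\alpha\text{ lies in the lower gap }J,\\ \beta&\text{if }\beta\in F^+,\\ V_J(A)&\text{if }\beta\text{ lies in the upper gap }J,\\ V_{(a',b')}(A)&\text{if }\alpha>a'\text{ and }\beta<b'.\end{cases}$$

If $a'=b'$, the last line means $V_\Sigma(A):=a'$. The cases overlap only for $\alpha=\beta=a'=b'$, where they agree.

THEOREM 2. *The following statements on $V$ are equivalent.*

(a) *$V$ is the value of an exact pair.*

(b) *$V$ satisfies* (H1)–(H3).

(c) *$V=V_\Sigma$ for some system of scales $\Sigma$.*

Proof. We already know that (a) implies (b).

(i) Assume (b). Take $a',b',f,g$ from the preceding section, and let $F^-$ and $F^+$ be the sets of fixed points of $f$ and $g$. If $\alpha\ge c$, then $E_{2^n}[a,c]\preceq A$ for large $n$, as in (1.4). Thus $V(A)\ge f^n(c)$. Together with the symmetric statement this gives

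$$(2.3)\qquad \alpha\ge c\in F^-\ \Rightarrow\ V(A)\ge c,\qquad\quad \beta\le c\in F^+\ \Rightarrow\ V(A)\le c .$$

The first and third lines of (2.2) follow. In the last case (2.3) gives $a'\le V(A)\le b'$, and Theorem 1 supplies the scale of the middle gap if there is one. By symmetry it remains to treat a lower gap $J=(c,d)$.

As $t\uparrow d$ we have $f(t)\to d$. For $t\in J$ with $f(t)>c$, apply Theorem 1 to the interval $[a,t]$. There the role of $a'$ is played by $c$, and that of $b'$ by a number not less than $\mu(a,t)=f(t)$. We obtain a solution $\varphi_t$ of (1.5) on $[a,t]$, which vanishes exactly on $[a,c]$ and increases strictly on $[c,f(t)]$.

By uniqueness, any two of the $\varphi_t$ are proportional on their common domain. Suitable multiples therefore combine to a continuous function $\varphi_J$ on $[a,d)$. It vanishes on $[a,c]$, increases strictly on $[c,d)$, and satisfies (1.5) for matrices with entries below $d$. Letting $t\uparrow d$ in $\varphi_J(f(t))=\varphi_J(t)/2$ shows that $\varphi_J(t)\to+\infty$. We put $\varphi_J:=+\infty$ on $[d,b]$.

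Let $\alpha\in J$, and let $A_0$ consist of those rows of $A$ whose entries are all below $d$. For $t\in J$ we have $V(\min\{A,t\})\le V(A)\le V(A_0)$. Hence

$$\operatorname{val}\min\{\varphi_J(A),\varphi_J(t)\}\le\varphi_J(V(A))\le\operatorname{val}\varphi_J(A).$$

By the last expression in (2.1), the left side tends to the right side as $t\uparrow d$. Since $c\le V(A)<d$ by (2.3), we conclude that $V(A)=V_J(A)$. This proves (c).

(ii) Assume (c). Let $\Phi$ consist of all the $\varphi_J$ and of the following step functions:

- for $c\in F^-$, the function equal to $+\infty$ on $[c,b]$ and to $0$ elsewhere;
- for $c\in F^+$, the function equal to $-\infty$ on $[a,c]$ and to $0$ elsewhere.

These nondecreasing functions separate the points of $I$. From (2.2) one reads off $\beta\le V\le\alpha$ and (2.3). It follows that

$$(2.4)\qquad(\forall\varphi\in\Phi)\qquad\varphi(V(A))=\operatorname{val}\varphi(A).$$

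For the step functions this is immediate. For a lower gap $(c,d)$, both sides are $0$ if $\alpha\le c$ and $+\infty$ if $\alpha\ge d$. Upper gaps are symmetric. For the middle gap, both sides are $0$ if $\alpha\le a'$ and $1$ if $\beta\ge b'$. In all remaining cases (2.4) is the definition.

For a probability vector $p$ define $M_p(z)$ by (2.2), replacing $\alpha$, $\beta$, and $\operatorname{val}\varphi_J(A)$ by $\max_{p_i>0}z_i$, $\min_{p_i>0}z_i$, and $\sum_ip_i\varphi_J(z_i)$. These are weighted versions of the means in [3]. The verification of (2.4) applies again and gives

$$(2.5)\qquad(\forall\varphi\in\Phi)\qquad\varphi(M_p(z))=\sum_ip_i\varphi(z_i).$$

Since $\Phi$ separates points, $M_p$ is nondecreasing and $M_p(t,\dots,t)=t$. For the same reason the set $\mathcal M$ of all $M_p$ contains the projections and is closed under composition.

To prove continuity, suppose that $z^n\to z$ and $M_p(z^n)\to s\ne M_p(z)$. By (2.5) and the continuity of the $\varphi_J$, the open interval between $s$ and $M_p(z)$ meets no gap. So it contains two points $c_1<c_2$ of one of the sets $F^\pm$, say of $F^-$. Apply (2.5) to their step functions. For large $n$, one of the numbers $\max_{p_i>0}z_i^n$ and $\max_{p_i>0}z_i$ is below $c_1$, while the other is at least $c_2$. This contradicts $z^n\to z$.

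Finally consider the pair $(\mathcal M,\mathcal M)$. Here $\alpha^*=\inf_pt_p$ with $t_p:=\max_yM_p(A(\cdot,y))$. By (2.1), (2.4), and (2.5),

$$(\forall\varphi\in\Phi)\qquad\inf_p\varphi(t_p)=\varphi(V(A)).$$

Hence $t_p\ge V(A)$ for all $p$, and $\varphi(\alpha^*)\le\varphi(V(A))$ for all $\varphi\in\Phi$. Thus $\alpha^*=V(A)$. By symmetry $\beta^*=V(A)$, which proves (a). ■

Exactness was defined by means of matrices. The classification shows that it extends to all bounded problems.

COROLLARY 2. *Let $(\mathcal M,\mathcal N)$ be exact with value $V$. Then for every $L:X\times Y\to I$,*

$$\alpha^*=\beta^*=\inf_{X_0}\sup_{Y_0}V(L|_{X_0\times Y_0}),$$

*where $X_0$ and $Y_0$ run through the nonvoid finite subsets of $X$ and $Y$.*

Proof. Denote the inner supremum by $w(X_0)$ and its infimum by $w$. By (1.1), the supremum of $\min_{X_0}v$ over $\operatorname{conv}_{\mathcal N}C$ is $w(X_0)$. The same holds over the closure, so $\beta^*\le w$. The compact sets

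$$\{v\in\operatorname{cl}\operatorname{conv}_{\mathcal N}C\mid v\ge w\text{ on }X_0\}$$

are nonvoid and have the finite intersection property. Hence $\beta^*=w$. Every member of $\operatorname{conv}_{\mathcal M}D$ is built from finitely many rows, so $\alpha^*\ge w$.

For the converse, fix $X_0$ with $k$ elements. In a real matrix with $k$ rows, the maximizer has an optimal strategy using at most $k$ columns. With infinite entries, too, at most $k$ columns suffice to preserve the value, since one column is enough to eliminate a row containing $+\infty$. By (2.4), if $A$ has $k$ rows, then $V(A)$ is the maximum of $V$ over the $k\times k$ matrices formed from columns of $A$. Now $V$ is uniformly continuous on $I^{k\times k}$. So for each $\varepsilon>0$ there is $\delta>0$ such that raising the entries of $A$ by at most $\delta$ raises $V(A)$ by at most $\varepsilon$, whatever the number of columns.

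Choose a finite $Y_0$ such that each column of $L|_{X_0\times Y}$ is within $\delta$ of a column with index in $Y_0$. Then each such column lies below a column of $A:=\min\{L|_{X_0\times Y_0}+\delta,\,b\}$. Therefore $\alpha^*\le V(A)\le w(X_0)+\varepsilon$. ■

Remark. The same formula holds for the ordinary convex hull. Hence, if $V$ is nondegenerate with scale $\varphi$, then $\varphi(\alpha^*)$ is the regularized value of $\varphi\circ L$ in the sense of [4, Theorem 3].

**Rigidity (3).** So far we have determined the values of exact pairs. We now turn to the means themselves.

THEOREM 3. *Let $(\mathcal M,\mathcal N)$ be exact with nondegenerate value, and let $\varphi$ be the scale from Corollary 1. Then each $M\in\mathcal M$ satisfies $M\ge M_p^\varphi$ for some probability vector $p$, and each $N\in\mathcal N$ satisfies $N\le M_q^\varphi$ for some probability vector $q$.*

Proof. After transport by $\varphi$ we may assume that $I=[0,1]$ and $V=\operatorname{val}$. Let $M\in\mathcal M$ have $k$ variables, and let $Z\subset I^k$ be a finite set containing $(0,\dots,0)$ and $(1,\dots,1)$. Let $A$ be the matrix with the columns

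$$(z_1,\dots,z_k,\,1-M(z))^T\qquad(z\in Z).$$

By (1.1), adjoining the row $(M(z))_{z\in Z}$ does not change the value. The average of the last two rows is then $1/2$, so $\operatorname{val}A\le1/2$. Hence there are $\lambda\in[0,1]$ and a probability vector $p$ with

$$(\forall z\in Z)\qquad\lambda\langle p,z\rangle+(1-\lambda)(1-M(z))\le\tfrac12 .$$

The two constant vectors force $\lambda=1/2$. Thus $\langle p,z\rangle\le M(z)$ on $Z$. By compactness of the simplex, one $p$ serves for all $Z$. The assertion on $\mathcal N$ follows by symmetry. ■

COROLLARY 3. *Let $\mathcal M$ be a set of means containing a strict mean. Then $(\mathcal M,\mathcal M)$ is exact if, and only if, there is an increasing homeomorphism $\varphi:I\to[0,1]$ such that every member of $\mathcal M$ has the form $M_p^\varphi$.*

Proof. If the pair is exact, Corollary 1 and Theorem 3 give $M_p^\varphi\le M\le M_q^\varphi$ for each $M\in\mathcal M$. This forces $p_i\le q_i$ for all $i$, hence $p=q$.

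Conversely, transport by $\varphi$ turns all members of $\mathcal M$ into convex combinations. One of them is $\lambda s+(1-\lambda)t$ with $0<\lambda<1$, and a closed set stable under this operation is convex. So the hulls have the same closures as the convex hulls, and von Neumann's theorem applies. ■

Example. For $\mathcal M\neq\mathcal N$, the inequalities in Theorem 3 need not be equalities. Let $I=[0,1]$ and $0<\delta\le1/3$, and consider the strict means

$$M(s,t):=\max\Big\{\frac{s+t}2,\ s-\delta,\ t-\delta\Big\},\qquad N(s,t):=\min\Big\{\frac{s+t}2,\ s+\delta,\ t+\delta\Big\}.$$

We show that $(\{M\},\{N\})$ is exact with value $\operatorname{val}$. Since $M$ majorizes the arithmetic mean, $\alpha^*\ge\operatorname{val}A$ for every matrix $A$. By symmetry it is enough to prove that $K:=\operatorname{cl}\operatorname{conv}_{\{M\}}D$ is convex.

Take an even $n>1/\delta$ and $u_0,u_n\in K$. Start with $u_1=\dots=u_{n-1}\equiv1$, and repeatedly replace all $u_j$, $0<j<n$, by $M(u_{j-1},u_{j+1})$. The iterates decrease to elements of $K$ that satisfy

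$$u_j=M(u_{j-1},u_{j+1})\qquad(0<j<n).$$

Fix $y$, and put $\ell_j:=(1-j/n)\,u_0(y)+(j/n)\,u_n(y)$ and $h_j:=u_j(y)-\ell_j$. The sequence $h$ is concave and vanishes at both ends, so $h\ge0$. Suppose its maximum is positive, and let $j$ be the first index where it is attained. Since $|\ell_{j\pm1}-\ell_j|<\delta$, the number $u_j(y)$ then exceeds all three terms defining $M(u_{j-1}(y),u_{j+1}(y))$, which is impossible. So $h=0$, and $(u_0+u_n)/2=u_{n/2}\in K$. Being closed, $K$ is convex.

On the other hand, with $c:=1-\delta$,

$$M(M(1,0),M(c,c))=1-\delta,\qquad M(M(1,c),M(0,c))=1-\tfrac54\delta .$$

Thus $M$ violates the bisymmetry equation of [1] and is not quasi-arithmetic. By symmetry the same is true of $N$. The linear structure found in Corollary 1 is therefore forced on the value even when the means that produce it do not have it.
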